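# How Conservative Are Nonlinear Bode Diagrams Computed with Zames–Falb Multipliers?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The nonlinear Bode diagram of Krebbekx, Tóth and Das is computed as upper bounds on a system's sinusoidal, harmonic and subharmonic gains. In this paper, we determine how far these bounds can lie above the true gains. We consider stable linear plants interconnected with odd static nonlinearities of slope in $[-1,1]$, with loop gain at most $\rho<1$. We compare the worst case over these nonlinearities with the best bound that the underlying frequency-domain inequalities give using Zames–Falb multipliers. If no nonlinearity feeds itself or another, the sinusoidal bound is within a factor $\pi^2/4$ (about 7.8 dB) for any number of inputs, outputs and nonlinearities, and this constant is sharp. For one nonlinearity in feedback, the largest sinusoidal ratio has exact order $1/(1-\rho)$. For the harmonic and subharmonic gains the ratio is unbounded, already over sixth-order plants with one nonlinearity and no feedback. It is also unbounded for the sinusoidal gain of two nonlinearities in series. These examples rest on a new integral quadratic constraint for two-tone intermodulation.

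**Index Terms**—Nonlinear Bode diagrams, Zames–Falb multipliers, conservatism, semidefinite relaxation

## I. Introduction

For a *Linear Time-Invariant* (LTI) system, every point of the Bode magnitude plot is attained by a sinusoid. If the plot violates a specification, so does the system. In a plot of upper bounds, a violation may come from the system or from the analysis. Telling these apart requires knowing how conservative the analysis can be.

Krebbekx, Tóth and Das [1], building on [2], define a Bode diagram for nonlinear *Multiple-Input Multiple-Output* (MIMO) systems through three frequency-dependent gains. They bound these gains by *Frequency-Domain Inequalities* (FDIs), derived from *Integral Quadratic Constraints* (IQCs) on periodic signals [3]. Their best bounds use *Zames–Falb* (ZF) multipliers [4]. In their example, simulations nearly attain the sinusoidal bound, but no guarantee of accuracy is given.

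Two lines of earlier work are close to this question. The first concerns the existence of stability certificates. The ZF test is exact for a lifted interconnection [5], while Kharitenko [6] recently showed that it is not necessary for the original one, using a multiplier outside the ZF class. Restrictions on ZF multipliers at harmonically related frequencies are studied in [7].

The second line gives constant-factor guarantees for static problems. It includes Nesterov's $\pi/2$ theorem [8], the matrix cube theorem [9], Lipschitz bounds for two-layer networks [10], and Tselishchev's theorem on rank-one maps [11]. We borrow randomized rounding from this literature. There, each uncertain element is one number. Here it is a function, which generates infinitely many harmonics with constrained phases.

In this paper, we study the ratio between the best ZF bound and the worst-case gain over odd nonlinearities with slope in $[-1,1]$. Let $m$ be the number of nonlinearities, and let $L$ be the transfer matrix from their outputs to their inputs. The table gives the supremum of the ratio over each class of plants. To our knowledge, none of its entries was known.

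| Class of plants | Sinusoidal | Harmonic | Subharmonic |
|---|---|---|---|
| $L=0$, all dimensions | $\pi^2/4$ | $\infty$ | $\infty$ |
| $m=1$, $\lVert L\rVert_\infty\le\rho<1$ | $\Theta(1/(1-\rho))$ | $\infty$ | $\infty$ |
| $m=2$, $\lVert L\rVert_\infty\le\rho$, $0<\rho<1$ | $\infty$ | $\infty$ | $\infty$ |

The contributions are as follows.

- *A Sharp Constant* (Section III): For $L=0$, no method valid for the whole class of nonlinearities can improve the sinusoidal bound by more than $\pi^2/4$. Some plants approach this factor.
- *The Effect of Feedback* (Section IV): For one nonlinearity, we find the order of the largest possible improvement. We give a loop whose gain stays bounded as $\rho\to1$ while its ZF bound diverges.
- *Application* (Section V): We derive an IQC for two-tone intermodulation and use it to establish the infinite entries.

Section II fixes the setting, and Section VI concludes.

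## II. Preliminaries

### A. Notation and Conventions

We write $|\cdot|$ for the Euclidean and spectral norms, and $j^2=-1$. Periodic signals are square-integrable over a period, and $\operatorname{av}$ denotes the mean over a period. We set $\langle u,v\rangle=\operatorname{av}u^\top v$, so that $\|u\|=\langle u,u\rangle^{1/2}$ is the *Root Mean Square* (RMS) norm. The Fourier coefficient of $u$ at frequency $\nu$ is $\hat u_\nu$. For a transfer matrix $H$, we write $H_n=H(jn)$.

The examples use the band-pass filter
$$B_\nu(s)=\frac{2\varepsilon s}{s^2+2\varepsilon s+\nu^2},\qquad \nu,\varepsilon>0 .$$
It satisfies $B_\nu(j\nu)=\|B_\nu\|_\infty=1$. As $\varepsilon\to0$, its frequency response tends to zero uniformly outside any neighborhood of $\pm\nu$.

### B. Systems and Gains

Let $\mathcal S$ be the set of odd 1-Lipschitz functions $\mathbb R\to\mathbb R$. We consider
$$x=Ly+Gw,\qquad z=Hy+Fw,\qquad y_i=\phi_i(x_i),\quad i=1,\dots,m, \tag{1}$$
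where $L,G,H,F\in RH_\infty$ and the $\phi_i\in\mathcal S$ may be chosen independently. In [1], these four blocks are called $P_{\rm dd},P_{\rm dw},P_{\rm zd},P_{\rm zw}$.

Throughout, $\|L\|_\infty\le\rho<1$. By the contraction principle, each periodic input gives a unique solution with the same period. The bounded real lemma supplies a quadratic incremental Lyapunov function, so all solutions converge to this one. Hence the standing assumptions of [1] hold, and we work with periodic solutions only.

Each of the following gains is the supremum of $\|z\|/\|w\|$ over all $\phi_i\in\mathcal S$ and all nonzero $w$ in an input set.

- The *sinusoidal gain* $\gamma_\omega$ uses sinusoids of frequency $\omega$.
- The *harmonic gain* $\overline\gamma_\omega$ uses zero-mean signals of period $2\pi/\omega$.
- The *subharmonic gain* $\underline\gamma_\omega$ uses zero-mean signals with spectrum in $[-\omega,\omega]$ whose period is a multiple of $2\pi/\omega$.

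These are the gains of [1], maximized over $\mathcal S$. They are the smallest bounds that any analysis using only $\phi_i\in\mathcal S$ can give.

### C. Integral Quadratic Constraints

A ZF multiplier for $\mathcal S$ has the form $M(j\nu)=m_0-\int e^{-j\nu t}\,d\chi(t)$, where $\chi$ is a real measure of total variation at most $m_0$. It gives the IQC $\langle x_i-y_i,M(x_i+y_i)\rangle\ge0$ on periodic signals [3], [4]. With one multiplier per nonlinearity, the FDI of [1] at frequency $\nu$ reads
$$\sum_i\operatorname{Re}\!\big[\,\overline{(x_i-y_i)}\,M_i(j\nu)\,(x_i+y_i)\big]+|z|^2\le\gamma^2|w|^2 . \tag{2}$$
Here $y,w$ are complex vectors, and $x,z$ are given by the linear equations in (1) at $s=j\nu$. The *full* FDI requires (2) for all $(y,w)$. The *reduced* FDI requires it only for $w=0$.

By [1, Thms. 1–3], each gain is at most $\gamma$ if some choice of multipliers meets the corresponding conditions below.

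| Bound | Full FDI | Reduced FDI |
|---|---|---|
| $\hat\gamma_\omega$ | $\nu=\omega$ | $\nu=0,2\omega,3\omega,\dots$ |
| $\hat{\overline\gamma}_\omega$ | $\nu=\omega,2\omega,\dots$ | $\nu=0$ |
| $\hat{\underline\gamma}_\omega$ | $0\le\nu\le\omega$ | $\nu>\omega$ |

Each hatted quantity is the infimum of such $\gamma$ over all ZF multipliers. By rescaling time, we take $\omega=1$ unless stated otherwise.

The semidefinite programs in [1] fix a multiplier basis and impose the FDIs on intervals. With ZF multipliers, their values are at least the hatted quantities. Our lower bounds therefore apply to these programs too. Our upper bounds concern the FDIs themselves.

The first lemma limits the growth of every ZF multiplier. It is the familiar subadditivity of negative definite functions, and is the multiplier form of Page's $1/n^2$ law for nonlinear resistors [12].

**Lemma 1.** *Let $M$ be a ZF multiplier, and let $k_1,k_2$ be integers with odd sum. Then*
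$$\sqrt{\operatorname{Re}M(jk_1\nu_1+jk_2\nu_2)}\le|k_1|\sqrt{\operatorname{Re}M(j\nu_1)}+|k_2|\sqrt{\operatorname{Re}M(j\nu_2)} .$$
*In particular, $\operatorname{Re}M(jn)\le n^2\operatorname{Re}M(j)$ for odd $n$.*

*Proof.* Write $d\chi=\varsigma\,d|\chi|$ with $\varsigma(t)=\pm1$, and put $e_\nu(t)=\varsigma(t)e^{j\nu t}$. Then
$$\operatorname{Re}M(j\nu)=\big(m_0-|\chi|(\mathbb R)\big)+\tfrac12\int|1-e_\nu|^2\,d|\chi| .$$
For $\nu=k_1\nu_1+k_2\nu_2$, oddness gives $e_\nu=e_{\nu_1}^{k_1}e_{\nu_2}^{k_2}$. Thus $|1-e_\nu|\le|k_1||1-e_{\nu_1}|+|k_2||1-e_{\nu_2}|$. Now apply Minkowski's inequality, using $|k_1|+|k_2|\ge1$ for the constant term. ∎

Conversely, ZF multipliers can approach this quadratic growth.

**Lemma 2.** *Let $\lambda\in\mathbb R_{>0}^m$ and $\mu\in\mathbb R^m$. Suppose that either $L=0$, or $m=1$ and $\mu=0$. Then $\hat\gamma_1\le\gamma$ if*
$$\sum_i\big[\lambda_i(|x_i|^2-|y_i|^2)-2\mu_i\operatorname{Im}(\bar x_iy_i)\big]+|z|^2<\gamma^2|w|^2 \tag{3}$$
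*at $\nu=1$ for all $(y,w)\ne0$, and*
$$|H_ny|^2<(1-\rho^2)\,n^2\sum_i\lambda_i|y_i|^2 \tag{4}$$
*for all odd $n\ge3$ and all $y\ne0$.*

*Proof.* Let $\beta=\|H\|_\infty^2/(1-\rho^2)$. For $p>0$, define
$$M_i(j\nu)=\lambda_i\frac{p^2\nu^2}{p^2+\nu^2}+\frac{j\mu_ip\nu}{p+j\nu\operatorname{sgn}\mu_i}+\beta\Big(1+\frac{p^2\cos\pi\nu}{p^2+\nu^2}\Big).$$
Each term is a ZF multiplier with an integrable kernel, and so has nonnegative real part. As $p\to\infty$, we have $M_i(j)\to\lambda_i+j\mu_i$. Hence (3) gives the full FDI at $1$ for large $p$.

In both cases of the lemma, the reduced FDI at $n$ follows from
$$|H_ny|^2\le(1-\rho^2)\sum_i\operatorname{Re}M_i(jn)\,|y_i|^2 .$$
This holds whenever $\operatorname{Re}M_i(jn)\ge\beta$ for all $i$, which covers even $n$. It also covers all $n\ge n_0$ once $p\ge n_0$, where $n_0^2\min_i\lambda_i\ge2\beta$. For the finitely many remaining $n$, it follows from (4) when $p$ is large. ∎

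## III. The Sinusoidal Gain Without Feedback

In this section $L=0$, so every nonlinearity receives a sinusoid. We first describe what one nonlinearity can do with it.

### A. One Sinusoid Through One Nonlinearity

**Lemma 3.** *Let $x(t)=A\cos(t-t_0)$ with $A\ge0$. Let $v$ be a real trigonometric polynomial with only odd harmonics, and put $v^{\rm o}(s)=\frac12[v(t_0+s)-v(t_0-s)]$. Then*
$$J(x,v):=\max_{\phi\in\mathcal S}\big\langle v,\tfrac{d}{dt}\phi(x)\big\rangle=A\operatorname{av}_s\big(|\sin s|\,|v^{\rm o}(s)|\big).$$

*Proof.* Assume $A>0$ and put $s=t-t_0$. The derivative $-A\sin s\,\phi'(A\cos s)$ is odd in $s$ and bounded by $A|\sin s|$, which gives the upper bound.

The function $v^{\rm o}$ is a combination of $\sin ns$ with $n$ odd, so $\sin s\,v^{\rm o}(s)$ is an even polynomial in $\cos s$. Hence $\phi'(A\cos s)=-\operatorname{sgn}(\sin s\,v^{\rm o}(s))$ defines an even function on $[-A,A]$. Extending it by zero and integrating from $0$ gives a maximizer in $\mathcal S$. ∎

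Applying Parseval's identity to $|\sin s|=\frac2\pi-\frac4\pi\sum_{k\ge1}\frac{\cos2ks}{4k^2-1}$ gives
$$\kappa_n:=\operatorname{av}|\sin s\,\sin ns|=\frac4{\pi^2}+\frac8{\pi^2}\sum_{k\ge1}\frac1{(4k^2-1)(4k^2n^2-1)} . \tag{5}$$
Thus $\kappa_n$ decreases to $4/\pi^2$.

We also need that every real Gaussian variable $Z$, whatever its mean, satisfies
$$\mathbb E|Z|\ge\sqrt{2/\pi}\,(\mathbb EZ^2)^{1/2}. \tag{6}$$
To see this, let $\xi,\xi'$ be independent standard normal variables and put $\varphi(c)=\mathbb E|c+\xi|$. Since $\varphi'(c)/c=\operatorname{erf}(c/\sqrt2)/c$ decreases for $c>0$, $\varphi$ is a concave function of $c^2$. Jensen's inequality gives $\varphi(c)\ge\mathbb E\varphi(c\xi')=\sqrt{2(1+c^2)/\pi}$, and scaling gives (6).

### B. The Sharp Constant

**Theorem 1.** *If $L=0$, then for every $\omega>0$ and any number of inputs, outputs and nonlinearities,*
$$\gamma_\omega\le\hat\gamma_\omega\le\frac{\pi^2}4\,\gamma_\omega .$$
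*No smaller constant holds for all such plants.*

*Proof.* The left inequality is [1, Thm. 2]. For the right one, fix $0<\gamma<\hat\gamma_1$. We show that $\gamma_1\ge4\gamma/\pi^2$.

*Step 1: duality.* Consider two kinds of points in $\mathbb R\times\mathbb R^m\times\mathbb R^m$. For complex unit vectors $(y,w)$, with $x=G_1w$ and $z=H_1y+F_1w$, take
$$\big(|z|^2-\gamma^2|w|^2,\ (|x_i|^2-|y_i|^2)_i,\ (-2\operatorname{Im}\bar x_iy_i)_i\big).$$
For unit vectors $u\in\mathbb C^m$ and $n\in\{3,5,\dots\}\cup\{\infty\}$, take
$$\big(|H_nu|^2/n^2,\ (-|u_i|^2)_i,\ 0\big),$$
where the first entry is zero if $n=\infty$. Since $H$ is bounded, these points form a compact set.

Suppose their convex hull misses the ray $[0,\infty)\times\{0\}\times\{0\}$. Then some linear functional $(\tau,\lambda,\mu)$ with $\tau\ge0$ is negative on the set. By compactness we may increase $\tau$ slightly, and then normalize to $\tau=1$. The points with $n=\infty$ give $\lambda_i>0$. The others give (3) and (4) with $\rho=0$. Lemma 2 then contradicts $\gamma<\hat\gamma_1$.

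Hence a finite convex combination of the points, with weights $\theta_k>0$, lies on the ray.

*Step 2: Gaussian signals.* Let $\xi_k$ be independent standard complex Gaussian variables. According to its kind, assign to the $k$th point the signal
$$\sqrt{2\theta_k}\operatorname{Re}\big[\xi_k\,(y,w)\,e^{jt}\big]\quad\text{or}\quad\sqrt{2\theta_k}\operatorname{Re}\big[\xi_k\,(u/n,0)\,e^{jnt}\big].$$
Omit points with $n=\infty$. From now on, $(y,w)$ denotes the sum of these signals, and $x=Gw$, $z=Hy+Fw$. Step 1 gives
$$\mathbb E\|z\|^2\ge\gamma^2\,\mathbb E\|w\|^2,\qquad \mathbb E\|\dot y_i\|^2\le\mathbb E\|x_i\|^2,\qquad \mathbb E\langle x_i,\dot y_i\rangle=0 . \tag{7}$$
Moreover, $\mathbb E\|w\|^2>0$. Otherwise the middle coordinates of every point used would sum to $-1$.

Let $v$ be the zero-mean signal with $\dot v=-H^*z$, where $H^*$ is the adjoint of $H$ on $2\pi$-periodic signals. Integration by parts gives $\langle z,Hu\rangle=\langle v,\dot u\rangle$ for every Lipschitz $2\pi$-periodic $u$.

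For each sample, drive (1) with $w$ and take the inner product of the output with $z$. Choose the nonlinearities by Lemma 3, reversing all their signs if $\langle z,Fw\rangle<0$. This gives
$$\gamma_1\|z\|\,\|w\|\ge|\langle z,Fw\rangle|+\sum_iJ(x_i,v_i). \tag{8}$$

*Step 3: one channel.* We claim that
$$\mathbb EJ(x_i,v_i)\ge\frac4{\pi^2}\,\mathbb E\langle v_i,\dot y_i\rangle. \tag{9}$$
Drop the index $i$ and let $\sigma^2=\mathbb E\|x\|^2$. By (7), we may assume $\sigma>0$. Write $x=A\cos(t-t_0)$. The amplitude is Rayleigh distributed, with $\mathbb EA^2=2\sigma^2$ and $\mathbb EA=\sigma\sqrt{\pi/2}$.

Complex Gaussian regression of $\hat v_1$ on $\hat x_1$ gives
$$v=\alpha\dot x+\alpha'x+\tilde v$$
with real constants $\alpha,\alpha'$. The harmonics of $\tilde v$ are circular Gaussian, independent of each other and of $x$. Let $p_n$ be the expected power of the $n$th one, and put $V^2=\alpha^2\sigma^2+\sum_np_n$. By (7) and the Cauchy–Schwarz inequality,
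$$\mathbb E\langle v,\dot y\rangle=\mathbb E\langle\alpha\dot x+\tilde v,\dot y\rangle\le V\sigma .$$
We may therefore assume $V>0$.

Conditionally on $x$, the variable $v^{\rm o}(s)$ is Gaussian with mean $-\alpha A\sin s$ and variance $\sum_np_n\sin^2ns$. By (6) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\mathbb E\big[|v^{\rm o}(s)|\,\big|\,x\big]&\ge\sqrt{\tfrac2\pi}\Big(\alpha^2A^2\sin^2s+\sum_np_n\sin^2ns\Big)^{1/2}\\&\ge\sqrt{\tfrac2\pi}\,\frac1V\Big(\alpha^2\sigma A|\sin s|+\sum_np_n|\sin ns|\Big).\end{aligned}$$
Multiply by $A|\sin s|$, average over $s$ and take expectations. Lemma 3 and (5) give
$$\mathbb EJ(x,v)\ge\frac\sigma V\Big(\sqrt{\tfrac2\pi}\,\alpha^2\sigma^2+\sum_n\kappa_np_n\Big)\ge\frac4{\pi^2}V\sigma ,$$
which proves (9).

Taking expectations in (8) now yields
$$\gamma_1\sqrt{\mathbb E\|z\|^2\,\mathbb E\|w\|^2}\ge\frac4{\pi^2}\,\mathbb E\langle z,Fw+Hy\rangle=\frac4{\pi^2}\,\mathbb E\|z\|^2 .$$
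With (7), this gives $\gamma_1\ge4\gamma/\pi^2$.

*Step 4: sharpness.* Fix a dimension $d$ and an odd $n\ge3$. Draw independent standard complex Gaussian vectors $g_i,h_i\in\mathbb C^d$ for $i=1,\dots,m$. Let $F=0$, let $G(j)$ have rows $g_i^*$, and let $H=B_nH^0$, where $H^0(jn)$ has columns $h_i/m$. Such $G,H^0\in RH_\infty$ exist, because $\operatorname{Re}C+\frac{s-\nu}{s+\nu}\operatorname{Im}C$ equals $C$ at $s=j\nu$.

As $\varepsilon\to0$, all other harmonics of $y$ are suppressed uniformly. Test the input $\sqrt2\operatorname{Re}(we^{jt})$ against the output direction $\sqrt2\operatorname{Re}(\zeta e^{jnt})$. Lemma 3 gives
$$\lim_{\varepsilon\to0}\gamma_1=\frac{2\kappa_n}n\max_{|w|=|\zeta|=1}\frac1m\sum_i|g_i^*w|\,\Big|\operatorname{Re}\big(h_i^*\zeta\,e^{-jn\arg(g_i^*w)}\big)\Big| .$$
Each summand is continuous in $(w,\zeta)$, is bounded by $|g_i||h_i|$, and has mean $\frac{\sqrt\pi}2\cdot\frac1{\sqrt\pi}=\frac12$. By the uniform law of large numbers, the right side tends almost surely to $\kappa_n/n$ as $m\to\infty$.

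Now suppose the FDIs hold for some $\gamma$, and put $\lambda_i=\operatorname{Re}M_i(j)$. The full FDI at $1$ with $y=0$ gives $\sum_i\lambda_ig_ig_i^*\preceq\gamma^2I$. The reduced FDI at $n$ and Lemma 1 give $|H_ny|^2\le n^2\sum_i\lambda_i|y_i|^2$. Thus $\lambda_i>0$ and $\sum_ih_ih_i^*/(m^2\lambda_i)\preceq n^2I$. Taking traces and using the Cauchy–Schwarz inequality,
$$\frac1m\sum_i|g_i||h_i|\le d\,n\,\gamma .$$
As $\varepsilon\to0$ and then $m\to\infty$, the lower limit of $\hat\gamma_1/\gamma_1$ is therefore at least $(\mathbb E|g_1|)^2/(d\kappa_n)$. This tends to $\pi^2/4$ as $d,n\to\infty$. ∎

The guarantee needs only the three multiplier terms of Lemma 2 for each nonlinearity. It extends to any bounded slope intervals, since shifting and scaling the nonlinearities preserves $L=0$.

Part of the gap is unavoidable for efficient methods. It is NP-hard to approximate $\|A\|_{2\to1}$ for real matrices within any constant factor below $\sqrt{\pi/2}$ [13, Thm. 1.3]. If $A$ has rows $a_k^\top$, consider the static plant $x_{kl}=a_k^\top w$, $z=\sum_{k,l}a_ly_{kl}$. At each time, $\zeta^\top z\le\|A\zeta\|_1\|Aw\|_1$, with equality for suitable $\phi_{kl}=\pm\mathrm{id}$. Hence $\gamma_\omega=\|A\|_{2\to1}^2$. Unless P = NP, no polynomial-time method guarantees a constant factor below $\pi/2$, which in decibels is half the gap of Theorem 1.

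## IV. The Sinusoidal Gain With Feedback

In this section $m=1$, while $w$ and $z$ may be vectors. The harmonics produced by the nonlinearity now return to its input.

### A. An Explicit Two-Sided Estimate

Define
$$f=|F(j\omega)|,\qquad g=|G(j\omega)|,\qquad h=\sup_{n\ge1\text{ odd}}\frac{|H(jn\omega)|}n .$$

**Theorem 2.** *If $m=1$ and $\|L\|_\infty\le\rho<1$, then*
$$\max\Big\{f,\frac{gh}{16}\Big\}\le\gamma_\omega\le\hat\gamma_\omega\le f+\frac{gh}{1-\rho}.$$
*In particular, $\hat\gamma_\omega\le17\gamma_\omega/(1-\rho)$.*

*Proof.* For the last inequality, increase $f,g,h$ by arbitrarily small positive amounts. Put $b=g/(1-\rho)$, $\gamma=f+hb$ and $\lambda=\gamma h/g$. At $\nu=1$, convexity gives, for $(y,w)\neq0$,
$$|x|^2\le\rho|y|^2+(1-\rho)b^2|w|^2,\qquad |z|^2<\gamma\Big(\frac hb|y|^2+f|w|^2\Big).$$
Since $\lambda(1-\rho)=\gamma h/b$, these imply (3) with $\mu=0$. Also $\lambda(1-\rho^2)\ge\gamma h/b\ge h^2$, which gives (4). Lemma 2 applies.

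For the first inequality, $\phi=0$ gives $\gamma_1\ge f$. The transfer matrices for $\phi=\pm\mathrm{id}$ differ by $2H_1G_1/(1-L_1^2)$, so $\gamma_1\ge g|H_1|/2$.

It remains to treat odd $n\ge3$, assuming $g>0$. Choose a sinusoid $w$ with $Gw=\cos t$ and $\|w\|=1/(\sqrt2g)$. As in Lemma 3, choose $\psi\in\mathcal S$ such that $u=\psi(\cos t)$ satisfies
$$\dot u=-|\sin t|\operatorname{sgn}(\sin nt).$$
The $n$th harmonic of $u$ has RMS value $\sqrt2\kappa_n/n$.

We have $u(\pi/2)=0$, and the primitive of $\operatorname{sgn}(\sin nt)$ starting at $\pi/2$ is bounded by $\pi/(2n)$. Since $\sin t$ decreases on $[\pi/2,\pi]$, the second mean value theorem gives $|u|\le\pi/(2n)$ there. By symmetry, this holds everywhere.

Now close the loop with $\phi=\psi/7$. The Lipschitz bound gives $\|y-u/7\|\le\|y\|/7$. Hence $\|y\|\le\|u\|/6$ and $\|y-u/7\|\le\pi/(84n)$. Keeping only the $n$th harmonic of $z$, we obtain
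$$\gamma_1\ge\sqrt2\Big(\frac{4\sqrt2}{7\pi^2}-\frac\pi{84}\Big)\frac{g|H_n|}n\ge\frac{g|H_n|}{16n}. \qquad ∎$$

For fixed $\rho$, Theorem 2 determines the whole worst-case sinusoidal curve up to a constant factor, whatever the order of the plant.

### B. Sharpness of the Dependence on the Loop Gain

**Theorem 3.** *For $0<\rho<1$, consider the fourth-order plant*
$$x=\rho\,\frac{s^3-s^2+9s-1}{s^3+s^2+9s+1}\,y+w,\qquad z=\frac1{s+1}(x-y).$$
*It has $\|L\|_\infty=\rho$, and*
$$0<\gamma_1\le\sqrt6,\qquad \hat\gamma_1\ge\frac1{\sqrt{90}\,(1-\rho)} .$$
*In particular, $\hat\gamma_1/\gamma_1\ge1/(24(1-\rho))$.*

*Proof.* The filter $L/\rho$ is stable and all-pass, with $L_1=\rho$ and $L_3=-\rho$. The choice $\phi=0$ shows that $\gamma_1>0$.

Fix $\phi\in\mathcal S$ and a sinusoid $w$. Uniqueness gives $y(t+\pi)=-y(t)$, so only odd harmonics occur. Put $a=x-y$ and $u=x+y$. Both $|a|$ and $|u|$ are nondecreasing functions of $|x|$, and $|a||u|=x^2-y^2$. Also $|\hat x_n|\le|\hat y_n|$ for $n\ne\pm1$. Chebyshev's integral inequality therefore gives
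$$\operatorname{av}|a|\,\operatorname{av}|u|\le\|x\|^2-\|y\|^2\le2\operatorname{Re}\big(\hat a_1\overline{\hat u_1}\big)\le2|\hat a_1|\operatorname{av}|u| . \tag{10}$$
If $u\ne0$, it follows that $|\hat a_n|\le2|\hat a_1|$ for all $n$. If $u=0$, then $(1+L)x=w$, so $a$ is a sinusoid and the same bound holds.

The loop equation gives $2\hat w_1=(1+\rho)\hat a_1+(1-\rho)\hat u_1$. By (10), $\operatorname{Re}(\hat a_1\overline{\hat u_1})\ge0$, so $|\hat a_1|\le2|\hat w_1|$. Using $\sum_{n\ge3\text{ odd}}n^{-2}<1/4$, we find
$$\|z\|^2=2\sum_{n\ge1\text{ odd}}\frac{|\hat a_n|^2}{1+n^2}\le3|\hat a_1|^2\le6\|w\|^2 .$$

Next, suppose the FDIs hold for some $\gamma$. The full FDI at $1$ with $(y,w)=(\rho,1-\rho^2)$ gives $\operatorname{Re}M(j)\le\gamma^2(1-\rho^2)$. The reduced FDI at $3$ and Lemma 1 then give
$$\frac{(1+\rho)^2}{10}\le(1-\rho^2)\operatorname{Re}M(3j)\le9\gamma^2(1-\rho^2)^2 . \qquad ∎$$

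Inequality (10) shows what the multipliers miss. It bounds each harmonic of $x-y$ by twice the fundamental, however small the margin $1-\rho$ is.

## V. Application: Two-Tone Intermodulation

We now let two tones enter the same nonlinearity. Throughout this section, $r\ge3$ is odd, $K\ge r^{5/2}$ is even, and
$$N=K+r=\tfrac{r+1}2(K+1)-\tfrac{r-1}2(K-1) \tag{11}$$
is an intermodulation frequency of order $r$. Because of Lemma 1, ZF multipliers can certify at best a decay of order $1/r$ for this component. We show that it decays at least as fast as $r^{-3/2}$.

### A. The Two-Tone Estimate

The proof uses the classical envelope description of band-pass nonlinearities [14].

**Lemma 4.** *Let $\phi\in\mathcal S$, $a,b\in\mathbb C$ and $x=\operatorname{Re}(ae^{j(K+1)t}+be^{j(K-1)t})$. Then $y=\phi(x)$ satisfies*
$$|\hat y_N|\le\eta\|x\|,\qquad \eta:=30\,r^{-3/2}.$$

*Proof.* By mollifying and rescaling $\phi$, we may assume that it is smooth and that $|a|+|b|=1$. Then $\|x\|\ge1/2$, so it suffices to prove $|\hat y_N|\le15r^{-3/2}$. Define
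$$E(t)=ae^{jt}+be^{-jt},\quad X(t,\vartheta)=\operatorname{Re}\big(E(t)e^{j\vartheta}\big),\quad Y(t)=\operatorname{av}_\vartheta\big[\phi(X)e^{-j\vartheta}\big].$$

First, we compare $\hat y_N$ with $\hat Y_r$. The function $q(t,\vartheta)=\phi(X)e^{-j\vartheta-jrt}$ is $(r+1)$-Lipschitz in $t$. We have $\hat y_N=\operatorname{av}_tq(t,Kt)$. On the other hand, $\hat Y_r$ is the mean of $q(t+\tau,Kt)$ over $t$ and $\tau\in[-\pi/K,\pi/K]$. Thus
$$|\hat y_N-\hat Y_r|\le\frac{\pi(r+1)}{2K}\le3r^{-3/2}. \tag{12}$$

Next, we bound $\hat Y_r$. Shifts of $t$ and $\vartheta$ change only its phase, so we may assume $a,b\ge0$. Then $|E(t)|\ge|\cos t|$ and $|\dot E|,|\ddot E|\le1$. Differentiating gives
$$\dot Y=\tfrac12\big(\dot E\,c_0(E)+\overline{\dot E}\,c_2(E)\big),\qquad c_l(E)=\operatorname{av}_\vartheta\big[\phi'(\operatorname{Re}Ee^{j\vartheta})\,e^{-jl\vartheta}\big].$$
Here $|c_l|\le1$. Let $p_R$ be the density of $R\cos\vartheta$ for uniform $\vartheta$, and let $T_0=1$ and $T_2(u)=2u^2-1$. For $E\ne0$,
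$$c_l(E)=e^{jl\arg E}\int\phi'(\xi)\,T_l(\xi/|E|)\,p_{|E|}(\xi)\,d\xi .$$

Suppose $\delta=|E-E'|/|E|<1$, and let $R'\le R$ be the moduli of $E,E'$ in increasing order. Then $1-R'/R\le\delta$. Since $p_{R'}\ge p_R$ on $(-R',R')$,
$$\int|p_R-p_{R'}|=\frac4\pi\arccos\frac{R'}R\le2\sqrt\delta .$$
Moreover, $|T_2(\xi/R)-T_2(\xi/R')|\le4\delta$ for $|\xi|\le R'$, and $|e^{2j\arg E}-e^{2j\arg E'}|\le4\delta$. Consequently,
$$|c_0(E)-c_0(E')|\le2\sqrt\delta,\qquad |c_2(E)-c_2(E')|\le10\sqrt\delta .$$
Both bounds also hold for $\delta\ge1$, because $|c_l|\le1$. It follows that, for $\tau>0$,
$$|\dot Y(t+\tau)-\dot Y(t)|\le\tau+6\sqrt{\tau/|\cos t|}.$$
Take $\tau=\pi/r$. The $r$th Fourier coefficient of this difference has modulus $2r|\hat Y_r|$. Since $\operatorname{av}|\cos t|^{-1/2}\le2$,
$$2r|\hat Y_r|\le\pi/r+12\sqrt{\pi/r}\le24r^{-1/2}.$$
Together with (12), this proves the lemma. ∎

### B. A Multiplier Outside the Zames–Falb Class

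A sliding window turns Lemma 4 into an IQC for signals of any period. Let $S(\nu)=(\sin(\pi\nu)/(\pi\nu))^2$ with $S(0)=1$, and define
$$W(\nu)=S(\nu-N)+S(\nu+N),\qquad D(\nu)=1-\sum_{n=\pm K\pm1}S(\nu-n),$$
where the sum has four terms. Both functions are bounded and continuous, with $W(\pm N)=1$ and $D(\pm K\pm1)=0$.

**Proposition 1.** *For every $\phi\in\mathcal S$ and every periodic $x$, the signal $y=\phi(x)$ satisfies*
$$\sum_\nu W(\nu)|\hat y_\nu|^2\le4\sum_\nu\big(\eta^2+D(\nu)\big)|\hat x_\nu|^2 . \tag{13}$$

*Proof.* Let $x^t$ be the $2\pi$-periodic signal with $x^t(\tau)=x(t+\tau)$ for $0\le\tau<2\pi$, and define $y^t$ likewise. Let $Q$ be the orthogonal projection onto the harmonics $\pm K\pm1$. Lemma 4, applied to $Qx^t$, and the Lipschitz bound give
$$\big|(\widehat{y^t})_N\big|^2\le2\eta^2\|x^t\|^2+2\|x^t-Qx^t\|^2 .$$
As a function of $t$, the $n$th coefficient of $x^t$ is $x$ passed through a filter of squared magnitude $S(\nu-n)$. The same holds for $y$. Averaging over $t$ therefore gives
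$$\sum_\nu S(\nu-N)|\hat y_\nu|^2\le2\sum_\nu\big(\eta^2+D(\nu)\big)|\hat x_\nu|^2 .$$
Since $|\hat y_{-\nu}|=|\hat y_\nu|$, this is (13). ∎

### C. Unbounded Gaps

**Theorem 4.** *Let $r\ge3$ be odd and $K\ge r^{5/2}$ even.*

*(a) There is a sixth-order plant with scalar input and output, $m=1$ and $L=F=0$, such that*
$$\hat{\overline\gamma}_1\ge\frac{\sqrt r}{70}\,\overline\gamma_1>0,\qquad \hat{\underline\gamma}_\omega\ge\frac{\sqrt r}{70}\,\underline\gamma_\omega>0\quad\text{for all }\omega\ge K+1 .$$

*(b) For every $0<\rho<1$, there is a sixth-order plant with scalar input and output, two nonlinearities in series and $\|L\|_\infty\le\rho$, such that $\hat\gamma_1\ge\frac{\sqrt r}{70}\gamma_1>0$.*

*Proof.* Put $B=B_{K-1}+B_{K+1}$. All $o(1)$ terms refer to $\varepsilon\to0$ with $r,K,\rho$ fixed, and are uniform in the signals and nonlinearities. In both parts, $\phi_i=\mathrm{id}$ shows that the gains are positive.

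(a) Take $x=Bw$ and $z=B_Ny$. Uniformly in $\nu$,
$$|B_N(j\nu)|^2\le W(\nu)+o(1),\qquad D(\nu)|B(j\nu)|^2=o(1),\qquad |B(j\nu)|\le1+o(1).$$
By (13) and $\|y\|\le\|x\|$, every periodic input satisfies
$$\|z\|^2\le4\eta^2\|x\|^2+o(1)\|w\|^2 . \tag{14}$$
Hence both true gains are at most $60r^{-3/2}+o(1)$.

Both ZF bounds require the full FDI at $K\pm1$ and at least the reduced FDI at $N$. The former, with $y=0$, gives $\operatorname{Re}M(j(K\pm1))\le(1+o(1))\gamma^2$. The latter gives $\operatorname{Re}M(jN)\ge1$. Lemma 1 and (11) now yield $\gamma\ge(1-o(1))/r$. The claim follows for small $\varepsilon$.

(b) Let $c=\rho/2$, and take $x_1=w$, $x_2=cBy_1$ and $z=B_Ny_2$. For a sinusoid of frequency $1$, both $\|y_1\|$ and $\|\dot y_1\|$ are at most $\|w\|$. Hence $\|x_2\|\le(c/(K-1)+o(1))\|w\|$. Applying (14) with input $cy_1$ gives
$$\gamma_1\le\frac{60\,c}{r^{3/2}(K-1)}+o(1).$$

Now suppose the FDIs hold for some $\gamma$. Use the full FDI at $1$ with $y=0$, the reduced FDI at $\nu=K\pm1$ with $y=(1,0)$, and the reduced FDI at $N$ with $y=(0,1)$. They give, respectively,
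$$\operatorname{Re}M_1(j)\le\gamma^2,\qquad c^2|B(j\nu)|^2\operatorname{Re}M_2(j\nu)\le\operatorname{Re}M_1(j\nu),\qquad \operatorname{Re}M_2(jN)\ge1 .$$
Since $K\pm1$ are odd, Lemma 1 applies to $M_1$, and by (11) it also applies to $M_2$. Therefore
$$\gamma\ge\frac{(1-o(1))\,c}{r(K+1)} .$$
Finally, $K\ge16$ implies $60(K+1)/(K-1)\le68$. The claim follows for small $\varepsilon$. ∎

The loss in part (a) comes from the multiplier class. The proof of (14) verifies the FDIs of [1, Thms. 1 and 3] with the multiplier $\operatorname{diag}(4\eta^2+4D,\,-W)$ plus a small sector multiplier. Those theorems then certify a gain of order $r^{-3/2}$, while no ZF multiplier certifies better than order $r^{-1}$.

The new multiplier is not rational, so it does not enter the semidefinite programs directly. The constants are not optimized, and the examples require large $r$ and lightly damped filters.

## VI. Conclusion

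This paper measures the conservatism of the ZF bounds of [1] against the worst case over odd slope-restricted nonlinearities, under a small-gain condition. The sinusoidal bound is accurate to the sharp factor $\pi^2/4$ when the nonlinearities do not interact. With one nonlinearity in feedback, the largest ratio lies between $1/(24(1-\rho))$ and $17/(1-\rho)$.

No uniform guarantee remains once two tones can reach the same nonlinearity. This happens for the harmonic and subharmonic gains, and for the sinusoidal gain of a cascade. The intermodulation IQC (13) shows that the harmonic and subharmonic bounds can be improved by an arbitrarily large factor within the framework of [1]. We have not determined the largest possible gap as a function of the number of harmonics that a plant passes.

## Declaration of AI Use

This paper, including its proofs, was produced by an AI system (Claude).
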